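# Sharp Weak-Noise Limits in Diagonal Linear Networks: When SGD Follows Lasso and Its Diffusion Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The time average of stochastic gradient descent (SGD) on a diagonal linear network is known to approach the Lasso path if the Hessian is invertible, the path is monotone, and the iterates stay bounded. We remove these three assumptions and improve the rate. Let $\alpha$ be the initialization scale, $L=\log(1/\alpha)$, and $\eta$ the step size. For every bounded data distribution, provided $\eta^2\log L$ is below a constant, averaged SGD is within $O_{\mathbb P}(\eta+\log L/L)$ of the averaged inverse scale space path. The earlier rate was $O_{\mathbb P}(\sqrt{\eta+1/L})$, and neither term of the new rate can be improved. The limit is Lasso exactly when the Lasso path is monotone.

We also settle the open excursion problem for stochastic gradient flow (SGF) with noise $\delta$. The same limit holds for every $\delta\to0$ if no feature has constant modulus, and for all data if $\delta\log L$ is small. It fails on an eight-point dataset with identity Hessian once $\delta\log L$ exceeds a constant.

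## 1 Introduction

Training paths and regularization paths are defined by different principles, and they seldom coincide. The diagonal network $\beta=u\odot v$ is an exception. Berthier (2025) showed that its gradient flow, averaged over $[0,sL/2]$, approaches Lasso with penalty $1/s$ when the scaled Lasso path is monotone.

The paper *Logarithmic Activation Clocks in Diagonal Linear Networks*, cited here as [LAC], extends this correspondence to stochastic training. Its main SGD result, Corollary 6.2, assumes a positive definite Hessian and a monotone Lasso path. It also assumes that the iterates remain in a fixed bounded set with probability tending to one. Its estimates (A.37) and (C.43) give prediction error $O_{\mathbb P}(\sqrt{\eta+1/L})$. For SGF, [LAC] leaves open whether large excursions can be controlled on every finite dataset, so that $\delta\to0$ alone suffices.

**Contributions.**

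1. **A negative answer to the excursion problem.** On an eight-point dataset with $H=I$ and a monotone Lasso path, averaged SGF stays away from Lasso whenever $\delta\log L\ge C_*$, even as $\delta\to0$ (Theorem 4.1).
2. **SGF recovery without tail assumptions.** SGF never explodes. It tracks a deterministic limit for all bounded data when $\delta\log L\le c$, which matches the counterexample up to the constant. If no feature has constant modulus, no relation between $\delta$ and $\alpha$ is needed (Theorem 5.1).
3. **Signed SGD at the optimal rate.** At training time $t$, the averaged iterate has error $O(\eta+\log t/t)$. The bound is uniform in $\alpha$ and holds up to time $e^{c/\eta^2}$, without assuming localization, monotonicity, or invertibility (Theorem 6.1).

**Scope.** Constants depend on the data distribution, including its dimension. We do not claim that $\eta^2\log L\le c$ is necessary for SGD. Under the localization hypothesis of [LAC] it can be dropped, so our Corollary 6.2 contains that paper's Corollary 6.2.

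## 2 Related work

**Deterministic limits.** Pesme & Flammarion (2023) identified the saddle-to-saddle limit of gradient flow. Berthier & Pillaud-Vivien (2026) prove qualitative convergence for general mirror flows, allowing singular Hessians. The limit is the inverse scale space flow, whose piecewise structure is due to Burger et al. (2013). Osher et al. (2016) observed that its time average equals Lasso when no variable is dropped. We use this known comparator in the complementarity form of Berthier (2025).

**Stochastic training.** Pesme et al. (2021), Even et al. (2023), and Sanyal et al. (2026) describe how noise and finite steps change the endpoint. García Malaxechebarría et al. (2026) treat a high-dimensional limit. Noise-induced collapse and power-law tails appear in Chen et al. (2023) and Ziyin et al. (2023). Our closest predecessor is [LAC]. We use its clock identities, whose discrete remainders go back to Even et al. (2023). We also adapt its fractional-power Lyapunov function and its axis-rigidity argument.

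**Polyhedral reflection.** Berthier (2025) and [LAC] compare paths through a quadratic energy, which costs a square root. We instead use the Lipschitz stability of normal reflection in a polyhedron (Dupuis & Ishii, 1991; Krejčí, 1999; Krejčí & Vladimirov, 2001). Lemma A.1 and its Lyapunov function are adapted from that literature.

## 3 Setup and the pathwise comparison

**Data.** Let $(x,y)\in\mathbb R^d\times\mathbb R$ be random with $\|x\|_\infty,|y|\le D$, where $D\ge1$. This includes row sampling from any finite dataset. Put
$$H=\mathbb E xx^\top\ne0,\quad r=\mathbb E yx,\quad \mathcal L(\beta)=\tfrac12\beta^\top H\beta-r^\top\beta,\quad g=\nabla\mathcal L .$$
Let $\Sigma(\beta)$ be the covariance of $x(x^\top\beta-y)$. The matrix $H$ may be singular, and $\|\beta\|_H^2=\beta^\top H\beta$.

**Channels.** We treat two parametrizations together by writing $\beta=Pq$ with $q\in(0,\infty)^m$.

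- In the signed model, $m=2d$, $P=(I,-I)$, and $q=\frac14((u+v)^{\odot2},(u-v)^{\odot2})$.
- On the positive slice $u=v$, we have $m=d$, $P=I$, and $q=\beta$.

Write $\tilde x=P^\top x$, and likewise $\tilde r$ and $\tilde g$. Put $\tilde H=P^\top HP$, $\|q\|=\|Pq\|_H$, $Q=\|q\|_1$, and $V_j=(P^\top\Sigma P)_{jj}$. Almost surely $\tilde x\in\operatorname{range}\tilde H$.

Initialize $q(0)=\alpha a$, with $a>0$ fixed and $\alpha\in(0,1)$. Unless stated otherwise, the positive constants $c,C,\eta_0,\delta_0$ depend only on $a$ and the law of $(x,y)$.

**Dynamics.** Let $G_k$ average the sample gradients over a fresh i.i.d. minibatch of any size. SGD on the factors is exactly
$$q_{k+1}=q_k\odot(\mathbf 1-\eta\tilde G_k)^{\odot2},\qquad \tilde G_k=P^\top G_k .\tag{3.1}$$
We set $q(t)=q_k$ for $t\in[\eta k,\eta(k+1))$. The moment-matched SGF is
$$d\sqrt{q_j}=\sqrt{q_j}\,\bigl(-\tilde g_j\,dt+\sqrt\delta\,dM_j\bigr),\qquad d\langle M\rangle=P^\top\Sigma P\,dt .\tag{3.2}$$
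Sample gradients are affine in $\beta$, so $\Sigma$ has a factor that is affine in $\beta$. Hence (3.2) defines a strong Markov process up to its lifetime. Its generator satisfies
$$\mathscr A q_j^p=-q_j^p\{2p\,\tilde g_j+p(1-2p)\delta V_j\}.\tag{3.3}$$

Taking logarithms gives the clock identity of [LAC]:
$$\log q(t)=-L\mathbf 1+\log a-2\int_0^t\tilde g\,dt'-A(t)+N(t).\tag{3.4}$$
For SGF, $A_j=\delta\int V_j\,dt$ and $N=2\sqrt\delta M$, so $\langle N_j\rangle=4A_j$. For SGD, (3.4) holds at $t=\eta k$ as long as all earlier steps satisfy $\eta\|G_i\|_\infty<1$, with
$$A=2\sum_{i<k}R(\eta\tilde G_i),\qquad N=-2\eta\sum_{i<k}(\tilde G_i-\tilde g(\beta_i)),\qquad R(b)=-\log(1-b)-b .$$
In both cases $A\ge0$ and $N\in\operatorname{range}\tilde H$. The normalized clock of [LAC] is $A/L$.

**Averages and comparators.** Define
$$z(s)=\int_0^s q(s'L/2)\,ds',\qquad \bar\beta(t)=\frac1t\int_0^t\beta\,dt'=\frac{Pz(s)}s\quad\text{at }s=\frac{2t}L .$$
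An *inverse scale space path* is an absolutely continuous $z^\circ$ with $z^\circ(0)=0$ and, almost everywhere,
$$w^\circ:=\mathbf 1+\tilde Hz^\circ-s\tilde r\ge0,\qquad \dot z^\circ\ge0,\qquad w^\circ\odot\dot z^\circ=0 .\tag{3.5}$$
Its average is $\beta^\circ(s)=Pz^\circ(s)/s$.

Let $\beta_s$ minimize $\mathcal G_s(\beta)=\mathcal L(\beta)+\|\beta\|_1/s$ over $P\mathbb R^m_+$. In scaled channel variables, this Lasso problem minimizes
$$\Phi_s(z)=\tfrac12\|z\|^2-s\tilde r^\top z+\mathbf 1^\top z\quad\text{over }z\ge0 .$$
Call Lasso *monotone on $[0,S]$* if the minimizers of $\Phi_s$ have an absolutely continuous, coordinatewise nondecreasing selection there. For $H\succ0$, this is the zero-downward-variation condition of [LAC].

**Proposition 3.1 (The comparator).** *System (3.5) has a piecewise linear solution with finitely many pieces, and $\tilde Hz^\circ$ is the same for all solutions. Moreover, $H\beta^\circ(s)=H\beta_s$ for all $s\in(0,S]$ if and only if Lasso is monotone on $[0,S]$. In that case $z^\circ(s)$ minimizes $\Phi_s$.*

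We fix such a piecewise linear solution.

**Proposition 3.2 (Linear pathwise comparison).** *Let $q:[0,T]\to(0,\infty)^m$ be measurable, let $S=2T/L$, and let $\Lambda\ge2+T$. Suppose that, for all $t\le T$,*
$$\|q(t)\|_\infty\le\Lambda,\qquad \Bigl\|\log q(t)+L\mathbf 1+2\int_0^t\tilde g\,dt'\Bigr\|_\infty\le\Xi .$$
*Put $\varepsilon=(\Xi+\log\Lambda)/L$. Then, with $C$ depending only on $\tilde H$,*
$$\sup_{s\le S}\|z(s)-z^\circ(s)\|\le C\varepsilon .\tag{3.6}$$
*If Lasso is monotone on $[0,S]$ and $\varepsilon\le c_S$, then also $\mathcal G_s(Pz(s)/s)-\mathcal G_s(\beta_s)\le C_S\varepsilon/s^2$ for $0<s\le S$.*

In training time, (3.6) reads $t\|\bar\beta(t)-\beta^\circ(2t/L)\|_H\le C(\Xi+\log\Lambda)$. A polynomial bound on the iterates therefore costs only a logarithm. Both propositions are proved in Appendix A.

## 4 Vanishing SGF noise: an eight-point counterexample

Let $\xi$ be uniform on the four values $\pm\sqrt{1\pm10^{-3}}$, and let $\epsilon$ be an independent uniform sign. Take
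$$x=(1,\xi),\qquad y=1+\xi+\epsilon .\tag{4.1}$$
This is one-row sampling from eight observations. Here $H=I$ and $r=(1,1)$, so the Lasso path $\beta_s=(1-1/s)_+(1,1)$ is monotone.

**Theorem 4.1 (Failure of weak-noise recovery).** *Consider positive SGF on (4.1). There are $\delta_0,C_*>0$ such that, if $\alpha\downarrow0$ and $C_*/\log L\le\delta_\alpha\le\delta_0$, then for every fixed $s>0$,*
$$\bar\beta_1(sL/2)+\bar\beta_2(sL/2)\le\tfrac32+o_{\mathbb P}(1).$$
*Thus, for each $s>4$, the average stays a fixed distance from $\beta_s$ with probability tending to one. The normalized clock $\|A(4L)\|_\infty/L$ does not tend to zero in probability.*

The choice $\delta_\alpha=C_*/\log L$ tends to zero, and the dataset belongs to the Stieltjes class of [LAC, Appendices A.3–A.4]. Hence the universal excursion bound sought there does not exist.

**The mechanism.** A rare excursion follows the diagonal to a level $X$, with probability at least $e^{-C/\delta}X^{-3/4}$. It can then turn toward the first axis. There $\beta_1$ has almost no noise, because $x_1^2$ is constant, but it creates variance of order $X^2$ in $\beta_2$. This lowers $\log\beta_2$ by order $\delta X$, and the resulting recovery times have infinite mean. The proof is in Appendix B.3.

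## 5 Weak noise without tail assumptions

Say that feature $i$ has *constant modulus* if $x_i^2$ almost surely equals a positive constant. Intercepts and $\pm1$ features are examples. A generic dataset with at least two rows has no such feature.

**Theorem 5.1 (SGF recovery).** *In either parametrization, SGF is nonexplosive. Let $\delta\le\delta_0$, $\alpha,\rho\in(0,1)$, and $T\ge1$.*

*(a) With probability at least $1-\rho-Te^{-c/\delta}$, for all $0<t\le T$,*
$$\|\bar\beta(t)-\beta^\circ(2t/L)\|_H\le C\Bigl\{\delta+\frac{\log((2+t)/\rho)}t\Bigr\}.$$

*(b) Suppose no feature has constant modulus. Then $\mathbb E\|A(T)\|_1\le C\delta T$. With probability at least $1-\rho$,*
$$\sup_{0<t\le T}t\,\|\bar\beta(t)-\beta^\circ(2t/L)\|_H\le C\Bigl\{\frac{\delta T}\rho+\log\frac{2T}\rho\Bigr\}.$$

Part (a) and Theorem 4.1 place the boundary of universal SGF recovery at $\delta\log\log(1/\alpha)\asymp1$. Part (b) shows that every counterexample needs a constant-modulus feature. Its clock bound is $O(\delta)$. By comparison, [LAC, Proposition A.4] obtains $O(\delta^{p/(p+2)})$, $p<1/2$, under Stieltjes and tail-cover hypotheses. The proof is in Appendices B.1 and B.2.

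## 6 Signed product-factor SGD: the optimal rate

**Theorem 6.1 (SGD without localization).** *In either parametrization and for any minibatch size, let $\eta\le\eta_0$, $\alpha,\rho\in(0,1)$, and $T\ge1$. With probability at least $1-\rho-Te^{-c/\eta^2}$, for all $0<t\le T$,*
$$\boxed{\ \|\bar\beta(t)-\beta^\circ(2t/L)\|_H\le C\Bigl\{\eta+\frac{\log((2+t)/\rho)}t\Bigr\}.\ }\tag{6.1}$$

Appendix C.3 gives two positive-slice examples showing that neither $\eta$ nor $\log t/t$ can be replaced by a term of smaller order.

**Corollary 6.2 (Exactly when the limit is Lasso).** *Fix $0<s_0<S$. Let $\alpha\downarrow0$, and let $\gamma_\alpha\to0$ denote the SGD step or the SGF noise. Assume one of the following:*

1. *The dynamics is SGD, and $\gamma_\alpha^2\log L\le c$.*
2. *The dynamics is SGF, and $\gamma_\alpha\log L\le c$.*
3. *The dynamics is SGF, and no feature has constant modulus.*
4. *As in [LAC], the dynamics is signed SGD with $H\succ0$ and an arbitrary unbiased gradient oracle. Both $\beta_k$ and $G_k$ are bounded by a fixed constant before a stopping time that exceeds $\lceil SL/(2\gamma_\alpha)\rceil$ with probability tending to one.*

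*Then*
$$\sup_{s\in[s_0,S]}\|\bar\beta(sL/2)-\beta^\circ(s)\|_H=O_{\mathbb P}\Bigl(\gamma_\alpha+\frac{\log L}L\Bigr).$$
*The average converges to Lasso in prediction norm at every $s\in(0,S]$ if and only if Lasso is monotone on $[0,S]$. In that case the Lasso objective gap has the same order, uniformly on $[s_0,S]$.*

**SGD and its diffusion separate as the step vanishes.** On (4.1), take the positive parametrization with $\delta=\eta\to0$ and $\log L=\eta^{-3/2}$. Averaged SGD converges to Lasso by Corollary 6.2. Its moment-matched SGF does not, by Theorem 4.1.

## 7 Discussion and limitations

Monotonicity decides whether the deterministic limit is Lasso. Excursions decide whether stochastic training reaches that limit. An SGD step can increase $Q$ by only $O(\eta)$ throughout the stable region, whereas the diffusion has no such constraint.

We have not identified the sharp constant in the SGF threshold or classified the designs that contain a constant-modulus feature. The constant in Lemma A.1 can grow rapidly with dimension.

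## A Proofs for the deterministic comparison

### A.1 Polyhedral stability

Write $|\cdot|$ for the Euclidean norm.

**Lemma A.1.** *Fix $v_1,\dots,v_m\in\mathbb R^m$, not all zero, and let $\varepsilon>0$. Let $h$ be absolutely continuous, with $h(0)=0$ and $\dot h=\sum_j\lambda_j(s)v_j$. Suppose that, almost everywhere,*
$$\lambda_j>0\ \Rightarrow\ \langle v_j,h\rangle\le\varepsilon,\qquad \lambda_j<0\ \Rightarrow\ \langle v_j,h\rangle\ge-\varepsilon .$$
*Then $\sup|h|\le C\varepsilon$, where $C$ depends only on the $v_j$.*

*Proof.* Let $E$ range over the spans of subsets of the $v_j$, including $\{0\}$. Let $\Pi_E$ be orthogonal projection onto $E$. Put $b=\max_j|v_j|$, and let $\sigma>0$ be the least value of $|v_j-\Pi_Ev_j|$ over pairs with $v_j\notin E$. Define $c_0=0$, $c_{k+1}=c_k+(2+b\sqrt{c_k})^2/\sigma^2$, and
$$\mathcal U(h)=\max_E\{|h-\Pi_Eh|^2+c_{\dim E}\,\varepsilon^2\}.$$

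Suppose $E$ attains the maximum, and let $k=\dim E$. Comparison with $\{0\}$ gives $|\Pi_Eh|\le\sqrt{c_k}\,\varepsilon$. Put $v_j'=v_j-\Pi_Ev_j$. For $v_j\notin E$, comparison with $E+\mathbb Rv_j$ gives
$$|\langle v_j',h\rangle|\ge\sigma\sqrt{c_{k+1}-c_k}\,\varepsilon=(2+b\sqrt{c_k})\varepsilon .$$
Also $|\langle v_j-v_j',h\rangle|\le b\sqrt{c_k}\,\varepsilon$. So $\langle v_j,h\rangle$ has the sign of $\langle v'_j,h\rangle$ and modulus at least $2\varepsilon$. The hypothesis then gives $\lambda_j\langle v_j',h\rangle\le0$. For $v_j\in E$ we have $v_j'=0$. Therefore
$$\tfrac{d}{ds}|h-\Pi_Eh|^2=2\sum_j\lambda_j\langle v_j',h\rangle\le0 .$$
A finite maximum of absolutely continuous functions has, almost everywhere, the derivative of a maximizing function. Thus $|h|^2\le\mathcal U(h)\le\mathcal U(0)\le c_m\varepsilon^2$. ∎

### A.2 The comparator

*Proof of Proposition 3.1.* Given the current value $w^\circ\ge0$, choose $p$ minimizing $\mathcal L(Pp)$ on the face $\{p\ge0:p\odot w^\circ=0\}$. A minimizer exists because $r\in\operatorname{range}H$ and linear images of polyhedral cones are closed. Optimality gives $\tilde g_j\ge0$ where $w_j^\circ=0$, and $\tilde g_j=0$ where $p_j>0$.

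Set $\dot z^\circ=p$, so that $\dot w^\circ=\tilde g(Pp)$, and continue for as long as $w^\circ\ge0$. This interval has positive length. If it ends, some $j$ has $w_j^\circ=0$ and $\tilde g_j<0$. Then $p$ is feasible but not optimal on the new face. The minimum loss strictly decreases, so no face recurs and there are finitely many pieces.

For two solutions $z^\circ$ and $z'$, complementarity gives $\frac{d}{ds}\frac12\|z^\circ-z'\|^2=\langle w^\circ-w',\dot z^\circ-\dot z'\rangle\le0$. This proves uniqueness of $\tilde Hz^\circ$.

A vector $z^*\ge0$ minimizes $\Phi_s$ exactly when $w^*=\mathbf 1+\tilde Hz^*-s\tilde r\ge0$ and $w^*\odot z^*=0$. A monotone selection starts at zero, and $\dot z_j^*=0$ almost everywhere on $\{z^*_j=0\}$. It therefore solves (3.5), so $\tilde Hz^*=\tilde Hz^\circ$.

Conversely, suppose $\tilde Hz^\circ(s)=\tilde Hz^*(s)$ on $[0,S]$ for some minimizers $z^*(s)$. The function $s'\mapsto\langle w^\circ(s'),z^*(s)\rangle$ is nonnegative and vanishes at $s'=s$. Since $\dot w^\circ\in\operatorname{range}\tilde H$, almost everywhere
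$$\tfrac d{ds}\langle w^\circ,z^\circ\rangle=\langle\dot w^\circ,z^\circ\rangle=\langle\dot w^\circ,z^*\rangle=0 .$$
Hence $w^\circ\odot z^\circ=0$, and $z^\circ$ is itself a monotone selection of minimizers. ∎

### A.3 The pathwise bound

*Proof of Proposition 3.2.* Work in time $s$, and put $w=-L^{-1}\log q$. The hypothesis says
$$\|w-w^\circ-\tilde H(z-z^\circ)\|_\infty\le\varepsilon .\tag{A.1}$$
Let $z_j'(s)=\int_0^sq_j\mathbf 1\{q_j>1/\Lambda\}\,ds'$. Then $\|z-z'\|_1\le mS/\Lambda\le2m/L\le3m\varepsilon$.

Take $v_j$ to be the $j$th column of $\tilde H^{1/2}$, and set $h=\tilde H^{1/2}(z'-z^\circ)$ and $\lambda_j=\dot z_j'-\dot z_j^\circ$. By (A.1), $\langle v_j,h\rangle=w_j-w_j^\circ+O(\varepsilon)$.

- If $\lambda_j>0$, then $q_j>1/\Lambda$. So $w_j\le\varepsilon$, while $w_j^\circ\ge0$.
- If $\lambda_j<0$, then $\dot z_j^\circ>0$. So $w_j^\circ=0$, while $w_j\ge-\varepsilon$.

Lemma A.1, with tolerance $C\varepsilon$, gives (3.6).

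In the monotone case, $s^2$ times the objective gap is at most
$$\Delta:=\Phi_s(z)-\Phi_s(z^\circ)=\tfrac12\|z-z^\circ\|^2+\int_0^s\bigl\{\langle\dot w^\circ,z-z^\circ\rangle+\langle w^\circ,q\rangle\bigr\}ds' .$$
The first integrand is $O(\varepsilon)$, because $\dot w^\circ$ takes finitely many values in $\operatorname{range}\tilde H$. By (A.1) and (3.6), $w_j^\circ\le C\varepsilon$ whenever $q_j>1/\Lambda$. The remaining channels contribute at most $C_SS/\Lambda$. Thus $\Delta\le C_S\varepsilon(1+\|z(s)\|_1)$ for $\varepsilon\le1$.

Finally, $\Phi_s(z^\circ)\le0$ and $\frac12\|z\|^2-s\tilde r^\top z\ge-Cs^2$ imply $\|z(s)\|_1\le\Delta+Cs^2$. For small $\varepsilon$, absorbing $\Delta$ gives $\Delta\le C_S\varepsilon$. ∎

### A.4 Predictions control the channels

Call $q>0$ *admissible* if $\log q\le\log a+\nu$ for some $\nu\in\operatorname{range}\tilde H$. Every state at which (3.4) holds is admissible. SGF started at an admissible state remains admissible.

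**Lemma A.2.** *There is a constant $\chi$ such that the following holds for every admissible $q$. Each $v\ge0$ supported on $J(q)=\{j:q_j>a_j\}$ satisfies $\|v\|_1\le\chi\|v\|$. Moreover, $Q\le\chi(1+\|q\|)$.*

*Proof.* We have $\nu_j>0$ on $J(q)$. If such a $v$ has $\|v\|=0$, then $\langle\nu,v\rangle=0$, so $v=0$. Compactness of the simplex, over the finitely many possible sets $J$, gives the first claim. The part of $q$ outside $J(q)$ has $\ell_1$ norm at most $\|a\|_1$. The second claim follows after enlarging $\chi$. ∎

## B Proofs for stochastic gradient flow

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$. Apply it to $\exp(\pm N_j-2A_j)$. With probability at least $1-\rho$,
$$|N_j(t)|\le2A_j(t)+\log(2m/\rho)\quad\text{for all }j,t .\tag{B.1}$$
On unbounded regions, Dynkin's formula is applied to nonnegative functions after stopping on compact sets.

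### B.1 Nonexplosion and rare excursions

**Lemma B.1.** *SGF is nonexplosive. There are $t_0$ and $B_1\ge2t_0$, independent of $\delta$, with the following property. From any admissible state with $Q_0\ge B_1$, the process $Q$ reaches $Q_0/2$ by time $t_0/Q_0$ with probability at least $1/2$.*

*Proof.* Each $\exp\{(N_j-A_j)/2\}$ is a positive local martingale. So $\Gamma=\max_j\sup_t(N_j-A_j)$, taken over the lifetime, satisfies $\mathbb P(\Gamma>\ell)\le me^{-\ell/2}$.

Put $Z(t)=\int_0^tq\,dt'$ and $\Lambda=Q_0e^{\Gamma+2T\|r\|_\infty}$. For $t\le T$ within the lifetime,
$$q_j(t)\le q_j(0)\,e^{\Gamma+2T\|r\|_\infty-2(\tilde HZ)_j}\le\Lambda e^{-2(\tilde HZ)_j}.\tag{B.2}$$
Consequently
$$\tfrac d{dt}\|Z\|^2=2\sum_jq_j(\tilde HZ)_j\le\sum_jq_j\log(\Lambda/q_j)\le m\Lambda .$$
By (B.2), $q$ is bounded on bounded time intervals. Then $A$, $N$, and $\log q$ stay finite, which proves nonexplosion.

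Now take $T=t_0/Q_0\le1$. Work on the event $\{\Gamma\le2\log(2m)\}$, which has probability at least $1/2$. There $\|Z\|\le C_1\sqrt{t_0}$ on $[0,T]$. By (B.2), the channels outside $J(q(0))$ have total mass at most a constant $C_2(t_0)$. If $Q>Q_0/2$ throughout $[0,T]$, Lemma A.2 gives
$$t_0/2\le\|Z(T)\|_1\le\chi C_1\sqrt{t_0}+(\chi D+1)C_2(t_0)\,t_0/Q_0 .$$
This is impossible if we first choose $t_0$ large and then $B_1$ large. ∎

**Lemma B.2.** *Fix a sufficiently large $B\ge\max(B_1,\|a\|_1,2\chi,1)$. Let $U_T$ count the upcrossings of $[B,2B]$ that $Q$ completes by time $T\ge1$. For small $\delta$, $\mathbb EU_T\le Te^{-c/\delta}$.*

*Proof.* By (3.3), $\mathscr AQ=-2\|q\|^2+2\tilde r^\top q+\delta\sum_jq_jV_j$. Also $|\tilde r^\top q|\le D\|q\|$, and Lemma A.2 gives $\|q\|\ge B/(2\chi)$ when $Q\ge B$. Thus $\mathscr AQ\le-1$ on $\{B\le Q\le2B\}$, for $B$ large and then $\delta$ small.

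On $\{Q\le2B\}$, the quadratic variation of $Q$ grows at rate at most $C_B\delta$. With $\lambda=1/(C_B\delta)$, on this set
$$\mathscr Ae^{\lambda Q}\le C\lambda e^{\lambda B}\mathbf 1\{Q\le B\}.$$
Apply Dynkin's formula from the start, and from each return to $B$ after an upcrossing, until the next visit to $2B$ or time $T$. Summing over the first $n$ such intervals gives
$$e^{\lambda B}\,\mathbb E(U_T\wedge n)\le1+\mathbb E(U_T\wedge n)+C\lambda T .$$
Rearrange and let $n\to\infty$. ∎

### B.2 Proof of Theorem 5.1

**Part (a).** On $\{U_T=0\}$ we have $Q\le2B$, and hence $A_j(t)\le C\delta t$. Combine (3.4) with (B.1), and apply Proposition 3.2 on each interval $[0,t]$.

**Part (b): noise at infinity.** Let $v\ge0$ with $\|v\|>0$. We claim that
$$\sum_jv_j^{1/4}\operatorname{Var}(\tilde x_j\,\tilde x^\top v)>0 .\tag{B.3}$$
Otherwise $\tilde x_j\,\tilde x^\top v$ equals a constant $b_j$ for every $j\in\operatorname{supp}v$. Multiplying by $v_j$ and summing shows that $(\tilde x^\top v)^2$ is the positive constant $\|v\|^2$. Some $b_j$ is nonzero, and then $\tilde x_j^2=b_j^2/\|v\|^2$. This contradicts the hypothesis.

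By compactness, (B.3) holds uniformly on $\{v\ge0:\|v\|_1=1,\ \|v\|\ge1/(2\chi)\}$. This set contains $v=q/Q$ for every admissible $q$ with $Q\ge2\chi$. Also $V_j/Q^2=\operatorname{Var}(\tilde x_j\tilde x^\top v)+O(1/Q)$.

Take $B$ large enough, and let $F=\sum_jq_j^{1/4}$. By (3.3), there is a constant $M$ such that, at admissible states with $Q\ge B$,
$$\mathscr AF\le CQ^{5/4}-2c\delta Q^{9/4}\le C\delta^{-5/4}\mathbf 1\{Q\le M/\delta\}-c\delta Q^2 .\tag{B.4}$$

**Cost of one excursion.** Let $\sigma$ be the hitting time of $\{Q\le B\}$. From $B<Q\le M/\delta$, at most $1+\log_2(M/(\delta B))$ halvings reach this set. By Lemma B.1, they all succeed with probability at least $\delta B/(2M)$, in total time at most $2t_0/B\le1$.

Run successive trials of length one, each beginning at the next visit to $\{Q\le M/\delta\}$. The expected time spent in that set before $\sigma$ is then at most $C/\delta$. Dynkin's formula and (B.4) give, from any admissible state with $Q=2B$,
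$$\mathbb E\int_0^\sigma Q^2dt\le C\delta^{-4}.$$

**Summing the excursions.** The strong Markov property and Lemma B.2 yield
$$\mathbb E\int_0^TQ^2dt\le4B^2T+C\delta^{-4}\,\mathbb EU_T\le CT .\tag{B.5}$$
Since $V_j\le C(1+Q^2)$, this proves $\mathbb E\|A(T)\|_1\le C\delta T$.

Also $\mathscr A\sum_j\sqrt{q_j}\le C(1+Q^2)$. By optional stopping and (B.5), $\sum_j\sqrt{q_j}$ exceeds $\lambda$ before time $T$ with probability at most $CT/\lambda$. Together with Markov's inequality and (B.1), this lets us apply Proposition 3.2, with probability at least $1-\rho$, using
$$\Lambda=(CT/\rho)^2,\qquad \Xi=C\{\delta T/\rho+\log(2/\rho)\}.\qquad∎$$

### B.3 Proof of Theorem 4.1

Put $\kappa=10^{-6}$. The variables $\xi,\epsilon,\xi\epsilon,(\xi^2-1)/\sqrt\kappa$ are centered and orthonormal. Hence
$$\begin{gathered}V_1=1+(\beta_2-1)^2,\qquad V_2=1+(\beta_1-1)^2+\kappa(\beta_2-1)^2,\\ \Sigma_{12}=(\beta_1-1)(\beta_2-1).\end{gathered}$$
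The process $Y=\log\beta$ has drift $2(1-\beta_i)-\delta V_i$ and covariance rate $4\delta\Sigma$. All distances below are measured in $Y$.

**Lemma B.3 (Local moves).** *Fix $R\ge1$. Let $n\ge0$, and let $\zeta$ be within distance $R$ of $(n,n)$. Start within distance $R$ of $\zeta$, and stop on leaving the annulus $10^{-2}<|Y-\zeta|<R+1$. Put $b=1+e^{-n}/\delta$. Then the expected duration is at most $e^{C_Rb}/\delta$, and the process ends in the inner disc with probability at least $e^{-C_Rb}$.*

*Proof.* On the annulus, $\operatorname{tr}\Sigma\le C_Re^{2n}$ and $\det\Sigma\ge\kappa V_1^2\ge\kappa\beta_2^4/4\ge c_Re^{4n}$. After dividing the generator by $\delta e^{2n}$, the covariance has eigenvalues in $[c_R,C_R]$ and the drift has norm at most $C_Rb$. For $\varphi=e^{-\lambda|Y-\zeta|^2}$, it follows that
$$\mathscr A\varphi\ge\delta e^{2n}(c_R\lambda^2-C_Rb\lambda)\varphi\ge\delta\varphi$$
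when $\lambda\ge1$ is a sufficiently large multiple of $b$. Dynkin's formula bounds the expected duration by $e^{\lambda(R+1)^2}/\delta$. Optional stopping bounds the inner-exit probability below by $e^{-\lambda R^2}-e^{-\lambda(R+1)^2}\ge\frac12e^{-\lambda R^2}$. ∎

Fix a compact set $K\subset(0,\infty)^2$. Choose an integer $n_0\ge0$ with $Y_1\le n_0-4$ on $K$. Choose $R_0$ so that $K$ lies within distance $R_0$ of $(n_0,n_0)$. Let $\sigma_0$ be the corresponding exit time from Lemma B.3, and let $\sigma$ be the first visit to $K$ after $\sigma_0$.

**Lemma B.4 (Long absences).** *For small $\delta$, every $T\ge1$, and every starting point in $K$,*
$$\mathbb E\sigma_0\le e^{C/\delta},\qquad \mathbb P(\sigma\ge T)\ge e^{-C/\delta}T^{-3/4}.$$

*Proof.* The first bound follows from Lemma B.3. For the second, set $X=T/\delta^2$ and $n_1=\lceil\log(M/\delta)\rceil+1$, where the absolute constant $M$ is chosen in Step 2. For small $\delta$ we have $n_0<n_1<\log X-1$. We join five events using the strong Markov property. After $\sigma_0$, all of them avoid $K$.

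*Step 1: reach scale $1/\delta$.* Apply Lemma B.3 at $(n_0,n_0)$, and then with $R=2$ at $(n,n)$ for $n=n_0+1,\dots,n_1$. The process comes within $10^{-2}$ of $(n_1,n_1)$ with probability at least
$$\exp\Bigl\{-C\sum_{n=n_0}^{n_1}(1+e^{-n}/\delta)\Bigr\}\ge e^{-C'/\delta}.$$

*Step 2: follow the diagonal to level $X$.* Put
$$\theta=Y_1-Y_2,\quad u=e^\theta,\quad \omega=\sqrt{\theta^2+\kappa},\quad f(\theta)=\tfrac1{10}-\omega,\quad \Psi=e^{3Y_1/4}f(\theta).$$
Consider the rectangle $\{f>0,\ n_1-1<Y_1<\log X\}$, and divide the generator by $4\delta\beta_2^2$. Up to uniform errors $O(1/M)$, the drift and covariance of $(Y_1,\theta)$ become
$$\frac14\begin{pmatrix}-1\\u^2+\kappa-1\end{pmatrix},\qquad\begin{pmatrix}1&1-u\\1-u&(1-u)^2+\kappa\end{pmatrix}.$$
Since $f,f',f''$ are bounded there,
$$\frac{\mathscr A\Psi}{4\delta\beta_2^2e^{3Y_1/4}}=\frac3{32}f+\frac{(u-1)(u-2)+\kappa}4f'+\frac{(1-u)^2+\kappa}2f''+O(1/M).$$
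Here $f'=-\theta/\omega$ and $f''=-\kappa/\omega^3$. For $|\theta|\le1/10$, we have $(u-1)(2-u)\theta\ge\frac45\theta^2$ and $(1-u)^2+\kappa\le2\omega^2$. The three main terms therefore sum to at least
$$\frac3{32}\Bigl(\frac1{10}-\omega\Bigr)+\frac{\omega^2-\kappa}{5\omega}-\frac\kappa4-\frac\kappa\omega\ \ge\ \frac3{320}-2\sqrt\kappa\ >\ 0 .$$
Fix $M$ so large that $\mathscr A\Psi\ge0$ in the rectangle.

The exit time is finite by ellipticity. Initially $\Psi\ge0.08e^{3n_1/4}$. On the sides $\Psi=0$, on the bottom $\Psi\le0.05e^{3n_1/4}$, and on the top $\Psi\le0.1X^{3/4}$. By optional stopping, the process exits through the top with probability at least $0.3X^{-3/4}$.

*Step 3: turn toward the first axis.* Use Lemma B.3 with $n=\log X$, $\zeta=(n,n-50)$, and $R=51$. Here $b\le2$. With probability at least an absolute constant, the process reaches a state with
$$|Y_1-\log X|\le10^{-2},\qquad \beta_2^{1/4}\le10^{-5}X^{1/4}.$$

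*Step 4: suppress the second coordinate.* Restart time, and let $\tau$ be the exit time from $\{|Y_1-\log X|<1,\ \beta_2<X\}$. Put $\lambda=\delta X^2/100$ and $t_*=1/(24X)$.

Before $\tau$ we have $V_2\ge X^2/10$, so (3.3) gives $\mathscr A\beta_2^{1/4}\le-\lambda\beta_2^{1/4}$ for small $\delta$. By Ville's inequality, with probability at least $1-10^{-5}$,
$$\beta_2(t)<Xe^{-4\lambda t}\quad\text{for all }t\le\tau .$$
Dynkin's formula also gives $\mathbb E\int_0^\tau\beta_2^{1/4}dt\le10^{-5}X^{1/4}/\lambda$. Since $V_1\le2+X^{7/4}\beta_2^{1/4}$ before $\tau$,
$$\mathbb EA_1(\tau\wedge t_*)\le2\delta t_*+10^{-3}\le2\cdot10^{-3}.$$
By the Markov and Doob inequalities, $A_1$ and $|N_1|$ both stay below $1/4$ until $\tau\wedge t_*$, except with probability at most $(4+64)\cdot2\cdot10^{-3}$. The remaining drift moves $Y_1$ by at most $2eXt_*<1/4$. Hence, with probability at least $1/2$, we have $\tau>t_*$ and
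$$\beta_2(t_*)\le Xe^{-\delta X/600}.$$

*Step 5: remain outside $K$.* By (3.3), $e^{-t}\sqrt{\beta_2}$ is a supermartingale. Let $k_0=\min_K\beta_2>0$. The probability of reaching $K$ in the next $T$ time units is at most
$$e^T\Bigl(\frac{T}{k_0\delta^2}\,e^{-T/(600\delta)}\Bigr)^{1/2}.$$
For small $\delta$, this is at most $1/2$ for all $T\ge1$.

Multiplying the five probabilities, and absorbing $\delta^{3/2}$ into $e^{-C/\delta}$, proves the lemma. ∎

*Proof of Theorem 4.1.* Put $T=sL/2$, and let $\Omega\le T$ be the supremum of $\mathbb E\int_0^\infty e^{-t/T}\mathbf 1_K(\beta)\,dt$ over starting points in $K$. From any such point, $\mathbb Ee^{-\sigma/T}\le1-\frac12\mathbb P(\sigma\ge T)$. The strong Markov property and Lemma B.4 give
$$\Omega\le e^{C/\delta}+\bigl(1-\tfrac12e^{-C/\delta}T^{-3/4}\bigr)\Omega .$$
Thus $\Omega\le2e^{2C/\delta}T^{3/4}$. From an arbitrary start, conditioning on the first visit to $K$ yields
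$$\frac1T\,\mathbb E\int_0^T\mathbf 1_K(\beta)\,dt\le6e^{2C/\delta}T^{-1/4}.\tag{B.6}$$
With $C_*=16C$ we have $e^{2C/\delta}\le L^{1/8}$, so the right side tends to zero.

Now let $\psi(b)=(b-1)(b^{1/8}-1)\ge0$, and take $K=\{\psi(\beta_1)+\psi(\beta_2)\le1/2\}$. This set is compact in $(0,\infty)^2$, because $\psi(0)=1$ and $\psi(\infty)=\infty$.

Equation (3.3) with $p=1/4$ gives $\delta\,\mathbb E\int_0^T\beta_i^{1/4}V_i\,dt\le8a_i^{1/4}+4T$. Itô's formula with $p=1/8$ then gives
$$\int_0^T\beta_i^{1/8}(\beta_i-1)\,dt\le4a_i^{1/8}+\sqrt\delta\int_0^T\beta_i^{1/8}dM_i=O_{\mathbb P}(\sqrt T).$$
Since $b=1+b^{1/8}(b-1)-\psi(b)$, averaging and using (B.6) shows that
$$\bar\beta_1(T)+\bar\beta_2(T)\le2-\frac1{2T}\int_0^T\mathbf 1_{K^c}(\beta)\,dt+O_{\mathbb P}(T^{-1/2})=\tfrac32+o_{\mathbb P}(1).$$
The coordinates of $\beta_s$ sum to $2-2/s$, which exceeds $3/2$ for $s>4$.

Finally, $\mathscr A\sqrt{\beta_i}\le1$ implies $\sup_{t\le4L}\beta_i\le L^4$ with probability tending to one. If $A(4L)$ were $o_{\mathbb P}(L)$, then (B.1) and Proposition 3.2 would give $\bar\beta(4L)\to(7/8,7/8)$ in probability. This contradicts the bound above. ∎

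## C Proofs for the discrete theory

### C.1 Proof of Theorem 6.1

Put $B=1/(4D^2\eta)$, $\tau=\min\{k:Q_k>B\}$, and $\gamma=1/(4\chi D)^2$. Take $\eta$ so small that $B\ge\max(1,2\|a\|_1,4\chi,2/\sqrt\gamma)$. Let $\widehat{\mathbb E}_k$ denote the average over minibatch $k$, and let $\mathcal F_k$ contain the earlier minibatches. Put $\Theta_k=\widehat{\mathbb E}_k(x^\top\beta_k)^2$.

**A pathwise inequality.** For $k<\tau$, we have $\Theta_k\le D^2B^2$ and
$$\eta^2\|G_k\|_\infty^2\le\eta^2D^2\,\widehat{\mathbb E}_k(x^\top\beta_k-y)^2\le W_k:=2D^2\eta^2(\Theta_k+D^2)\le\tfrac14 .\tag{C.1}$$
So (3.4) and Lemma A.2 apply through step $\tau$. Expand (3.1) and use $2p(p-y)=p^2+(p-y)^2-y^2$. This gives
$$Q_{k+1}\le Q_k-\eta\Theta_k+\eta D^2-\eta(1-\eta D^2Q_k)\,\widehat{\mathbb E}_k(x^\top\beta_k-y)^2 .$$
Therefore
$$Q_{k+1}\le Q_k-\eta\Theta_k+\eta D^2\qquad(k<\tau).\tag{C.2}$$

**The exit time.** Let $n=\lfloor B/(2\eta D^2)\rfloor\ge c/\eta^2$. By (C.2), $\tau>n$. If $\tau=k$, then (C.2) also gives
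$$B/2<Q_i\le B\quad(k-n\le i<k),\qquad \sum_{i=k-n}^{k-1}\Theta_i<nD^2 .$$

Put $\theta_i=\Theta_i/(DB)^2$ and $E_i=\{i<\tau,\ Q_i>B/2\}\in\mathcal F_i$. On $E_i$ we have $\theta_i\in[0,1]$, and Lemma A.2 gives $\mathbb E[\theta_i\mid\mathcal F_i]=\|q_i\|^2/(DB)^2\ge\gamma$. Since $e^{-\theta}\le1-\theta/2$ on $[0,1]$, successive conditioning yields
$$\mathbb E\prod_{i=k-n}^{k-1}\mathbf 1_{E_i}e^{-\theta_i}\le e^{-\gamma n/2}.$$
On $\{\tau=k\}$, the product is at least $e^{-n/B^2}\ge e^{-\gamma n/4}$. Hence $\mathbb P(\tau=k)\le e^{-\gamma n/4}$. Summing over $k$, and absorbing a factor $2/\eta$ into the exponent, gives
$$\mathbb P(\tau\le\lceil T/\eta\rceil)\le Te^{-c/\eta^2}.\tag{C.3}$$

**The clock.** Summing (C.2) shows that, for $k\le\tau$,
$$Q_k+\eta\sum_{i<k}\Theta_i\le\|a\|_1+D^2\eta k,\qquad \sum_{i<k}W_i\le C\eta(1+\eta k).\tag{C.4}$$
Since $0\le R(b)\le b^2$ for $|b|\le1/2$, we have $\|A(\eta k)\|_\infty\le2\sum_{i<k}W_i$.

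**The martingale.** Put $\bar W_i=\mathbb E[W_i\mid\mathcal F_i]$. Before $\tau$, the increments of $N_j/2$ have modulus at most one and conditional variance at most $\bar W_i$. Use $e^b\le1+b+b^2$ for $|b|\le1$, and $e^{-W_i}\le1-W_i/2$. These show that the processes
$$\exp\Bigl\{\pm\tfrac12N_j(\eta k)-\sum_{i<k}\bar W_i\Bigr\},\qquad\exp\Bigl\{\sum_{i<k}\bigl(\tfrac12\bar W_i-W_i\bigr)\Bigr\},$$
stopped at $\tau$, are supermartingales. By Ville's inequality, with probability at least $1-\rho$, for all $k\le\tau$,
$$\|N(\eta k)\|_\infty\le4\sum_{i<k}W_i+6\log\frac{2m+1}\rho .$$

**Conclusion.** Intersect this event with $\{\tau>\lceil T/\eta\rceil\}$, whose complement is bounded in (C.3). Between grid times, each coordinate of the integral term in (3.4) changes by at most $2\eta\|g(\beta_k)\|_\infty\le1$. For each $t\le T$, Proposition 3.2 therefore applies on $[0,t]$ with
$$\Lambda=2+\|a\|_1+D^2t,\qquad \Xi=C\{\eta t+\log(2/\rho)\}.$$
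This proves (6.1). ∎

### C.2 Proof of Corollary 6.2

Take $T=SL/2$. In cases 1 and 2, the terms $Te^{-c/\eta^2}$ and $Te^{-c/\delta}$ tend to zero if the constant in the corollary is small enough. In cases 1–3, the preceding proofs verify the hypotheses of Proposition 3.2 with
$$\varepsilon=O_{\mathbb P}(\gamma_\alpha+\log L/L).$$

In case 4, eventually $\eta\|G_k\|_\infty\le1/2$ before the stopping time. Each step multiplies the product of two opposite channels by $(1-\eta^2G_{k,i}^2)^2\le1$. Hence bounded $\beta_k$ implies bounded $q_k$. The stopped clock is $O(\eta L)$. By Doob's inequality, the stopped martingale is uniformly $O_{\mathbb P}(\sqrt{\eta L})=O_{\mathbb P}(1+\eta L)$. So $\varepsilon$ has the same order.

All the conclusions now follow from Propositions 3.1 and 3.2. ∎

### C.3 Optimality of the rate

Both examples use the positive slice with $a=\mathbf 1$.

**The term $\eta$.** Let $d=1$, $x=y=1$, and $L=\eta^{-2}$, with $\eta$ small. Then $z^\circ(s)=(s-1)_+$, and $\beta_k$ increases within $(0,1)$. Put $s_k=2\eta k/L$.

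Since $\beta_k\le\alpha e^{2\eta k}$, we have $\beta_k\le1/2$ for $s_k\le1/2$. Each such step has $R(\eta G_k)\ge\eta^2/12$, so afterwards $A/L\ge\eta/24$. While $\beta_k\le1/2$, its logarithm grows by at least $\eta/2$ per step. Hence $\beta_k\ge1/2$ at the first $s_k\ge4$. There (3.4) gives
$$z^\circ(s_k)-z(s_k)=\frac{A+\log\beta_k}L\ge\frac\eta{24}-\frac{\log2}L .$$
The error is of order $\eta$, whereas $\log t/t=o(\eta)$.

**The term $\log t/t$.** Let $x$ be uniform on $\{(1,0),(1,2)\}$, and let $y=1$. Then $z^\circ(s)=((s-1)_+,0)$.

For gradient flow, (3.4) gives $q_2/q_1=e^{-Lz_2}$. Integrating yields $e^{Lz_2}=1+Lz_1$. Both channels stay below one, so Proposition 3.2 gives $z_1(2)\to1$. Hence $z_2(2)\sim\log L/L$ at training time $t=L$. At fixed $\alpha$, SGD converges in probability to gradient flow on $[0,L]$ as $\eta\to0$. It therefore has the same error when $\eta_\alpha$ tends to zero fast enough. ∎
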